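\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Sch}{\mathcal S}

\begin{document}

\title{Rearranging Bregman--Moreau envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
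\maketitle

\begin{abstract}\noindent
Two successive Moreau regularizations of a function may be carried out in either order. This is no longer so for the left and right Bregman--Moreau envelopes, whose regularizing properties were studied by Bauschke, Dao and Lindstrom. We show that an inequality takes the place of the identity. If the Bregman distance is jointly convex, then for any two envelope operators one of the two orders gives the smaller result, for every function and at every point. The proof rests on an exact integral formula. It requires only a weaker fourth-order condition, whose constant is optimal, which is also necessary for separable kernels, and which holds for all hyperbolic barriers. We also determine the twice continuously differentiable kernels for which the order is irrelevant, and we show that the Moreau envelope of the Hessian metric lies between the two compositions of a left and a right envelope with equal parameters.
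\end{abstract}

\section{Introduction}

Our setting is the Euclidean space $X:=\RR^J$, and our standing assumption is that
\begin{equation}
\boxed{\text{$f\in\Gamma_0(X)$ is of Legendre type, with $U:=\inte\dom f$.}}
\end{equation}
Notation from convex analysis is as in \cite{BC17,Roc70}. We abbreviate $x^*:=\nabla f(x)$ for $x\in U$. The map $x\mapsto x^*$ is a homeomorphism of $U$ onto $U^*:=\inte\dom f^*$, with inverse $\nabla f^*$. The \emph{Bregman distance} generated by the \emph{kernel} $f$ is
\[
D_f(x,y):=f(x)-f(y)-\scal{y^*}{x-y}\quad\text{if $y\in U$},\qquad D_f(x,y):=+\infty\quad\text{otherwise}.
\]
It is convenient to record the side of an envelope in the sign of its parameter. For $\sigma\in\RR\smallsetminus\{0\}$ and $\theta\colon X\to[-\infty,+\infty]$, set
\begin{equation}
E_\sigma\theta(y):=\inf_{x\in X}\big(\theta(x)+c_\sigma(x,y)\big),
\qquad
c_\sigma(x,y):=\frac1{|\sigma|}\begin{cases}D_f(x,y),&\text{if }\sigma>0;\\ D_f(y,x),&\text{if }\sigma<0,\end{cases}
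\end{equation}
where $(-\infty)+(+\infty):=+\infty$. For $\gamma>0$, the functions $E_\gamma\theta=\overleftarrow{\operatorname{env}}^{\gamma}_{\theta}$ and $E_{-\gamma}\theta=\overrightarrow{\operatorname{env}}^{\gamma}_{\theta}$ are the \emph{left} and \emph{right Bregman--Moreau envelopes} of $\theta$. They go back to \cite{BCN06}. Their dependence on $\gamma$ was examined by Kan and Song \cite{KS} and by Bauschke, Dao and Lindstrom \cite{BDL}; for later developments, see \cite{BuDL,LOC,TW,WB}. We shall refer to two of the hypotheses of \cite{BDL}, neither of which is in force unless stated:
\begin{itemize}[nosep]
\item[\bf A1] $f$ is twice continuously differentiable on $U$;
\item[\bf A2] $D_f$ is jointly convex.
\end{itemize}

For the energy $f=\frac12\|\cdot\|^2$, the envelopes obey a scaling rule and the semigroup law $E_\gamma E_\mu=E_{\gamma+\mu}$ for $\gamma,\mu>0$ \cite[Proposition~12.22]{BC17}. The scaling rule extends to all kernels \cite[Proposition~2.1]{BDL}. The semigroup law does not, and already for the Boltzmann--Shannon entropy $E_\sigma E_\tau\theta$ and $E_\tau E_\sigma\theta$ differ (Example~\ref{ex:BS}).

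\emph{Our aim is to find out how the order of regularization affects the outcome.}
Let us say that $f$ has the \emph{rearrangement property} if
\begin{equation}\tag{R}\label{R}
E_\tau E_\sigma\theta\le E_\sigma E_\tau\theta
\quad\text{for all nonzero $\sigma>\tau$ and all $\theta\colon X\to[-\infty,+\infty]$.}
\end{equation}
Thus the smaller result comes from taking a left envelope before a right one, the coarser of two left envelopes first, and the finer of two right envelopes first. The relevant differential expression turns out to be
\begin{equation}
\Sch f(\,\cdot\,;u,v,k):=\partial_u^2\partial_v^2f+6\,\partial_u\partial_v\partial_kf+6\,\partial_k^2f\qquad(u,v,k\in X),
\end{equation}
with directional derivatives taken in the sense of distributions. Our main result (Theorem~\ref{t:main}) is that \eqref{R} follows from the condition
\begin{equation}\tag{S}\label{S}
\Sch f(\,\cdot\,;u,v,k)\ge0\ \text{ on $U$ whenever $u,v,k$ are linearly dependent,}
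\end{equation}
and that, conversely, \eqref{R} implies the case $u=v$ of \eqref{S}. Condition \eqref{S} holds under \textbf{A2}, hence for all kernels satisfying the standing assumptions of \cite{BDL}. It also holds for the logarithmic barrier of every hyperbolic polynomial. For smooth kernels on the real line with $f''>0$, \eqref{R} is equivalent to the concavity of $1/\sqrt{f''}$, whereas \textbf{A2} is equivalent to the concavity of $1/f''$ by a theorem of Bauschke and Borwein \cite{BB01}.

We know of no earlier comparison of compositions of these envelopes. The closest results concern divergences. When $\sigma>0>\tau$ and $\theta$ is the indicator function of a point, the two sides of \eqref{R} are the optimal values of the two Bregman centroid problems of \cite{NN}. These are skew Jensen divergences of $f$ and of $f^*$, which also appear side by side in \cite{Nis}. For the Boltzmann--Shannon entropy and $\tau=-\sigma$, \eqref{R} reduces to the known bound of the Jensen--Shannon divergence by the Hellinger discrimination \cite{Tan}. Further related work is discussed in Remarks~\ref{r:Hil} and~\ref{r:Riem}.

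Section~\ref{s:basic} reduces \eqref{R} to an inequality that is linear in $f$, and Section~\ref{s:main} proves that inequality. In Section~\ref{s:comm} we show, under \textbf{A1}, that two distinct envelope operators commute only if $f$ is built from the energy and barriers of symmetric cones (Theorem~\ref{t:comm}). Section~\ref{s:ex} places a Riemannian envelope between the two orders (Theorem~\ref{t:Riem}) and closes with examples.

\section{Basic properties of compositions}\label{s:basic}

A composition of two envelope operators is determined by what it does to indicator functions of points. Put
\[
K_{\sigma,\tau}(x,y):=E_\sigma E_\tau\iota_{\{x\}}(y)=\inf_{p\in X}\big(c_\tau(x,p)+c_\sigma(p,y)\big).
\]
Interchanging two infima gives, for every $\theta$,
\begin{equation}\label{e:kernel}
E_\sigma E_\tau\theta(y)=\inf_{x\in X}\big(\theta(x)+K_{\sigma,\tau}(x,y)\big).
\end{equation}

From here on, $\lambda$ denotes a number in $\left]0,+\infty\right[\smallsetminus\{1\}$. Given $x,w\in U$, we write
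\begin{equation}
m:=(1-\lambda)x+\lambda w,\qquad n:=\nabla f^*\big(\lambda x^*+(1-\lambda)w^*\big),
\end{equation}
the point $n$ being defined when $\lambda x^*+(1-\lambda)w^*\in U^*$. Observe that the weights are interchanged. If $m\in U$ and $z\in\dom f$, we set
\begin{subequations}
\begin{align}
\Lambda_\lambda f(x,w,z)&:=\lambda D_f(z,x)+(1-\lambda)D_f(z,w)-\lambda D_f(w,m)-(1-\lambda)D_f(x,m)\label{e:L1}\\
&\phantom{:}=f(z)+f(m)-f(x)-f(w)-\lambda\scal{\nabla f(x)}{z-x}-(1-\lambda)\scal{\nabla f(w)}{z-w}.\label{e:L2}
\end{align}
\end{subequations}
The second expression makes sense for any differentiable function in place of $f$. As a function of $z$ it equals $f-\scal{\lambda x^*+(1-\lambda)w^*}{\cdot}$ plus a constant. Hence, when $n$ is defined,
\begin{equation}\label{e:Delta}
\Delta_\lambda(x,w):=\Lambda_\lambda f(x,w,n)=\min_{z\in\dom f}\Lambda_\lambda f(x,w,z).
\end{equation}

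\begin{proposition}\label{p:red}
Let $\sigma>\tau$ be nonzero.
\begin{enumerate}
\item\label{red1} Suppose that $\sigma>0>\tau$, and set $a:=1/\sigma$, $b:=1/|\tau|$, $\lambda:=a/(a+b)$. Then $K_{\sigma,\tau}=+\infty$ outside $U\times U$, and
\[
(\forall x,w\in U)\quad K_{\sigma,\tau}(w,x)-K_{\tau,\sigma}(w,x)=(a+b)\Delta_\lambda(x,w).
\]
\item\label{red2} Suppose that $\sigma\tau>0$, let $a>b$ be the numbers $1/|\sigma|$ and $1/|\tau|$ in decreasing order, and set $\lambda:=a/(a-b)>1$. Then the values of $K_{\sigma,\tau}$ and $K_{\tau,\sigma}$, at $(z,y)$ if $\sigma>0$ and at $(y,z)$ if $\sigma<0$, are respectively
\begin{equation}\label{e:same}
\inf_{x\in X}\big(aD_f(z,x)+bD_f(x,y)\big)\quad\text{and}\quad\inf_{w\in X}\big(bD_f(z,w)+aD_f(w,y)\big).
\end{equation}
If $x,w\in U$, $y=m\in U$ and $z\in\dom f$, then the first objective minus the second equals $(a-b)\Lambda_\lambda f(x,w,z)$.
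\end{enumerate}
Consequently, \eqref{R} holds provided that $\Lambda_\lambda f(x,w,z)\ge0$ for all $\lambda$ and all $x,w,z\in U$ with $m\in U$.
\end{proposition}

\begin{proof}
\ref{red1}: We have $K_{\sigma,\tau}(w,x)=\inf_z(aD_f(z,x)+bD_f(z,w))$. This is $+\infty$ unless $x,w\in U$, in which case the infimum is attained at $n$. Likewise $K_{\tau,\sigma}(w,x)=\inf_p(aD_f(w,p)+bD_f(x,p))$. This infimum is attained at $m$, because the objective at $p$ exceeds its value at $m$ by $(a+b)D_f(m,p)$. Now use \eqref{e:L1}.

\ref{red2}: This is read off from the definition of $c_\sigma$ and from \eqref{e:L1}, since $1-\lambda=-b/(a-b)$.

For the last assertion, by \eqref{e:kernel} it suffices to prove $K_{\tau,\sigma}\le K_{\sigma,\tau}$. In case \ref{red1} this is immediate. In case \ref{red2}, note first that the assumed inequality extends to $z\in\dom f$: apply it at $(1-\varepsilon)z+\varepsilon x\in U$, use convexity in $z$, and let $\varepsilon\downarrow0$. If the first objective in \eqref{e:same} is finite at $x$, then $x,y\in U$ and $z\in\dom f$. The point $w:=y+\frac ba(x-y)$ lies in $U$ and satisfies $m=y$. So the second objective at $w$ is at most the first objective at $x$.
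\end{proof}

\begin{remark}[mollification]\label{r:moll}
Let $f_\delta$ be the convolution of $f$ with a smooth probability density supported in the closed ball of radius $\delta$ about $0$. It is smooth and convex on the open convex set $U_\delta$ of points whose closed $\delta$-ball lies in $U$. Moreover, $f_\delta\to f$ and $\nabla f_\delta\to\nabla f$ locally uniformly on $U$ as $\delta\downarrow0$. The expressions $D_f$, $\Lambda_\lambda f$ and $\Sch f$ are linear in $f$ and commute with translations. Therefore each of the properties ``$D_f$ is convex on $U\times U$'', ``$\Lambda_\lambda f\ge0$ whenever $x,w,z,m\in U$'' and ``$\Sch f(\,\cdot\,;u,v,k)\ge0$ on $U$'' holds if and only if it holds for every $f_\delta$ on $U_\delta$.
\end{remark}

\section{The rearrangement inequality}\label{s:main}

The following formula is the heart of the paper. The map $Y$ in it is the polar form, or blossom \cite{Ram}, of the parabola that touches the line through $x$ and $w$ at $m$ and is tangent to the other two side lines of the triangle with vertices $x,w,z$.

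\begin{lemma}\label{l:id}
Let $g$ be of class $C^4$ on an open convex set containing $x$, $w$, $z$ and $m=(1-\lambda)x+\lambda w$. Set
\[
k:=\frac{\lambda x+(1-\lambda)w-z}{\lambda(1-\lambda)},\qquad
Y(s,t):=x+(s+t-\lambda)(w-x)+(s-\lambda)(t-\lambda)k,
\]
and $\Sigma(s,t):=\Sch g(Y;Y_s,Y_t,k)$, where subscripts denote partial derivatives at $(s,t)$. Then
\begin{equation}\label{e:id}
\Lambda_\lambda g(x,w,z)=\int_0^\lambda\!\!\int_\lambda^1 s(1-t)(t-s)\,\Sigma(s,t)\,dt\,ds.
\end{equation}
For $\lambda>1$, this oriented integral equals
\begin{equation}\label{e:id2}
\int_0^1\!\!\int_1^\lambda s(t-1)(t-s)\,\Sigma(s,t)\,dt\,ds+\frac12\int_1^\lambda\!\!\int_1^\lambda(t-s)^2\,\Sigma(s,t)\,dt\,ds.
\end{equation}
\end{lemma}

\begin{proof}
The map $Y$ is symmetric and affine in each variable, and
\[
Y(0,\lambda)=x,\quad Y(\lambda,1)=w,\quad Y(\lambda,\lambda)=m,\quad Y(0,1)=z.
\]
So it sends the rectangle of integration into the convex hull of these four points. Put $u:=Y_s$ and $v:=Y_t$. Then $u_s=v_t=0$, $u_t=v_s=k$ and $u-v=(t-s)k$. For $F:=g\circ Y$ and $G:=F_{st}=g''[u,v]+g'[k]$, the chain rule gives
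\begin{gather*}
G_s=g'''[u,u,v]+2g''[u,k],\qquad G_t=g'''[u,v,v]+2g''[v,k],\\
G_{st}=g''''[u,u,v,v]+4g'''[u,v,k]+2g''[k,k].
\end{gather*}
Thus $G_s-G_t=(t-s)(g'''[u,v,k]+2g''[k,k])$, and so
\[
(t-s)\Sigma=(t-s)G_{st}+2G_s-2G_t.
\]
Integrating the first and third terms by parts in $t$, we find
\[
\int_\lambda^1(1-t)(t-s)\Sigma\,dt=(1-\lambda)\big(2G(s,\lambda)-(\lambda-s)G_s(s,\lambda)\big)+\int_\lambda^1\big((1-s)G_s-2G\big)\,dt.
\]
Multiply by $s$ and integrate by parts in $s$. The right-hand side of \eqref{e:id} becomes
\begin{align*}
&\lambda(1-\lambda)\Big(\int_0^\lambda G(s,\lambda)\,ds+\int_\lambda^1G(\lambda,t)\,dt\Big)-\int_0^\lambda\!\!\int_\lambda^1G\,dt\,ds\\
&\qquad=\lambda(1-\lambda)\big(F_s(\lambda,1)-F_t(0,\lambda)\big)+g(z)+g(m)-g(x)-g(w),
\end{align*}
where we used $F_s(\lambda,\lambda)=F_t(\lambda,\lambda)$. Since $\lambda Y_s(\lambda,1)=w-z$ and $(1-\lambda)Y_t(0,\lambda)=z-x$, this is \eqref{e:L2} for $g$.

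To obtain \eqref{e:id2}, split the outer integral at $s=1$ and symmetrize on $[1,\lambda]^2$, using $\Sigma(s,t)=\Sigma(t,s)$ and $s(t-1)(t-s)+t(s-1)(s-t)=(t-s)^2$.
\end{proof}

\begin{corollary}\label{c:exp}
Let $h\in X$ and set $C_\lambda:=\lambda^2(1-\lambda)^2/12$. The following expansions hold as $\varepsilon\to0$.
\begin{enumerate}
\item\label{exp1} If $g$ is $C^4$ near $x$, then, uniformly for $k$ in bounded sets,
\[
\Lambda_\lambda g\big(x,\;x+\varepsilon h,\;x+(1-\lambda)\varepsilon h-\lambda(1-\lambda)\varepsilon^2k\big)=C_\lambda\varepsilon^4\,\Sch g(x;h,h,k)+o(\varepsilon^4).
\]
\item\label{exp2} If $f$ is $C^4$ near $x\in U$ and $\nabla^2f(x)\succ0$, then
\[
\Delta_\lambda(x,x+\varepsilon h)=C_\lambda\varepsilon^4\Big(f''''(x)[h,h,h,h]-\tfrac32\big\|f'''(x)[h,h,\cdot]\big\|_x^2\Big)+o(\varepsilon^4),
\]
where $\|p\|_x^2:=\scal{p}{\nabla^2f(x)^{-1}p}$.
\end{enumerate}
\end{corollary}

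\begin{proof}
\ref{exp1}: In Lemma~\ref{l:id} we now have $Y=x+O(\varepsilon)$, both $Y_s$ and $Y_t$ are $\varepsilon h+O(\varepsilon^2)$, and $\varepsilon^2k$ replaces $k$. The weight in \eqref{e:id} has integral $C_\lambda$.

\ref{exp2}: The bracket is $\min_k\Sch f(x;h,h,k)$. The minimizer in \eqref{e:Delta} is $n=x+(1-\lambda)\varepsilon h+O(\varepsilon^2)$, which corresponds to a bounded $k$ in \ref{exp1}. So we may minimize both sides of \ref{exp1} over a sufficiently large fixed ball.
\end{proof}

We can now prove the main result.

\begin{theorem}[rearrangement]\label{t:main}
Each of the following statements implies the next.
\begin{enumerate}
\item\label{m1} $f$ satisfies \eqref{S}.
\item\label{m2} $f$ has the rearrangement property \eqref{R}.
\item\label{m3} There exist $\sigma>0>\tau$ such that $E_\tau E_\sigma\iota_{\{x\}}\le E_\sigma E_\tau\iota_{\{x\}}$ for all $x\in U$.
\item\label{m4} $\Sch f(\,\cdot\,;h,h,k)\ge0$ on $U$ for all $h,k\in X$.
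\end{enumerate}
If $f$ is separable, i.e., $f(x)=\sum_jf_j(x_j)$, then all four statements are equivalent. If moreover each $f_j$ is $C^4$ with $f_j''>0$ on $\inte\dom f_j$, then they hold exactly when each $1/\sqrt{f_j''}$ is concave.
\end{theorem}

\begin{proof}
\ref{m1}$\Rightarrow$\ref{m2}: Apply Lemma~\ref{l:id} to $g=f_\delta$. The vectors $Y_s,Y_t,k$ lie in the span of $w-x$ and $k$, so $\Sigma\ge0$. The weights are nonnegative in \eqref{e:id} if $\lambda<1$, and in \eqref{e:id2} if $\lambda>1$. Hence $\Lambda_\lambda f_\delta\ge0$. Remark~\ref{r:moll} and Proposition~\ref{p:red} give \eqref{R}.

\ref{m2}$\Rightarrow$\ref{m3}: Clear.

\ref{m3}$\Rightarrow$\ref{m4}: By Proposition~\ref{p:red}\ref{red1} and \eqref{e:Delta}, there is $\lambda\in\left]0,1\right[$ with $\Lambda_\lambda f\ge0$ on $U^3$. Use Remark~\ref{r:moll} and apply Corollary~\ref{c:exp}\ref{exp1} to $f_\delta$.

Now let $f$ be separable and assume \ref{m4}. Then $f_\delta(x)=\sum_jg_j(x_j)$ with smooth $g_j$. Taking $h$ and $k$ along the $j$th axis shows that the quadratic form
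\[
q_j(\alpha,\beta):=\alpha^2g_j''''+6\alpha\beta g_j'''+6\beta^2g_j''
\]
is nonnegative for $\alpha\ge0$, and hence for all $(\alpha,\beta)$. As $\Sch f_\delta(\,\cdot\,;u,v,k)=\sum_jq_j(u_jv_j,k_j)$, we get \ref{m1}. In the $C^4$ case the same computation applies to $f$ itself. The $j$th form is then nonnegative if and only if $2f_j''f_j''''\ge3(f_j''')^2$, that is, $\big((f_j'')^{-1/2}\big)''\le0$.
\end{proof}

To verify \eqref{S} for barriers we need the solution of the Lax conjecture. Recall that a real homogeneous polynomial $p$ is \emph{hyperbolic} with respect to $e$ if $p(e)>0$ and $t\mapsto p(x+te)$ has only real roots for every $x$. Its \emph{hyperbolicity cone} is the component of $\{p>0\}$ containing $e$.

\begin{fact}\label{f:Lax}
Let $p$ be hyperbolic, let $x$ lie in its hyperbolicity cone, and let $e_1,e_2\in X$. Then there are real symmetric matrices $A_1,A_2$ such that $p(x+se_1+te_2)=p(x)\det(\Id+sA_1+tA_2)$ for all $s,t\in\RR$.
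\end{fact}

\begin{proof}
By \cite{Gar}, $p$ is hyperbolic with respect to $x$. Apply the theorem of \cite{LPR}, which rests on \cite{HV}, to $(r,s,t)\mapsto p(rx+se_1+te_2)/p(x)$.
\end{proof}

\begin{theorem}\label{t:crit}
Condition \eqref{S}, and therefore \eqref{R}, holds in each of these cases:
\begin{enumerate}
\item\label{cr1} $D_f$ is convex on $U\times U$; in particular, if \textbf{\upshape A2} holds.
\item\label{cr2} $U$ is the hyperbolicity cone of a hyperbolic polynomial $p$, and $f=-\ln p$ on $U$.
\end{enumerate}
Moreover, \eqref{S} is preserved by positive linear combinations and by composition with affine maps.
\end{theorem}

\begin{proof}
\ref{cr1}: Let $g:=f_\delta$. The function $(x,v)\mapsto g''(x)[v,v]=\lim_{\varepsilon\to0}2\varepsilon^{-2}D_g(x+\varepsilon v,x)$ is convex on $U_\delta\times X$. Its second derivative in the direction $(u,\frac32k)$ is
\[
g''''[u,u,v,v]+6g'''[u,v,k]+\tfrac92g''[k,k]\ge0.
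\]
Adding $\frac32g''[k,k]\ge0$ gives $\Sch g(x;u,v,k)\ge0$.

\ref{cr2}: Linearly dependent $u,v,k$ lie in the span of two vectors. By Fact~\ref{f:Lax}, it is enough to treat $g=-\ln\det$ at $\Id$, with symmetric matrices $u,v,k$. From $g(\Id+A)=\sum_{j\ge1}(-1)^j\tr(A^j)/j$ we obtain, with the Frobenius norm,
\begin{align*}
\Sch g(\Id;u,v,k)&=4\tr(u^2v^2)+2\tr(uvuv)-6\tr\big((uv+vu)k\big)+6\tr(k^2)\\
&=6\big\|k-\tfrac12(uv+vu)\big\|^2+\tfrac12\|uv-vu\|^2\ge0.
\end{align*}
The last assertion follows from the linearity of $\Sch$ and the chain rule, applied to mollifications.
\end{proof}

\begin{corollary}
Assume \eqref{S}, and let $\sigma_1\le\dots\le\sigma_N$ be nonzero. Then, for every permutation $\pi$ and every $\theta\colon X\to[-\infty,+\infty]$,
\[
E_{\sigma_1}\cdots E_{\sigma_N}\theta\ \le\ E_{\sigma_{\pi(1)}}\cdots E_{\sigma_{\pi(N)}}\theta\ \le\ E_{\sigma_N}\cdots E_{\sigma_1}\theta.
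\]
\end{corollary}

\begin{proof}
Each $E_\sigma$ preserves pointwise inequalities, so we may sort by adjacent transpositions using \eqref{R}.
\end{proof}

\begin{remark}[the constant is optimal]
For $C^4$ kernels with positive definite Hessian, consider the condition
\[
(\forall x\in U)(\forall u,v\in X)\quad f''''(x)[u,u,v,v]\ge\kappa\,\big\|f'''(x)[u,v,\cdot]\big\|_x^2.
\]
For $\kappa=2$ it says that $(\nabla^2f)^{-1}$ is matrix concave, which is the criterion of \cite{BB01} for joint convexity. For $\kappa=3/2$ it implies \eqref{S}, as one sees by minimizing over $k$. No $\kappa<3/2$ implies \eqref{R}. Indeed, for $r>0$ the kernel $f(x)=x^{-r}$ on $\left]0,+\infty\right[$ satisfies the condition with equality for $\kappa=(r+3)/(r+2)$. It therefore violates Theorem~\ref{t:main}\ref{m4}, while $\kappa\uparrow3/2$ as $r\downarrow0$.
\end{remark}

\section{Commuting envelopes}\label{s:comm}

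We turn to the case of equality. Neither \eqref{S} nor \textbf{A2} is assumed in this section. We use the following standard results.

\begin{fact}\label{f:Jordan}
Let $A\ne\{0\}$ be a finite-dimensional real Jordan algebra with an inner product for which all multiplication operators are symmetric.
\begin{enumerate}
\item\label{J1} If $A$ has no nonzero nilpotent element, then $A$ has a unit, i.e., it is a Euclidean Jordan algebra.
\item\label{J2} A Euclidean Jordan algebra is an orthogonal direct sum of simple ideals, on each of which the inner product is a positive multiple of $\tr(u\circ v)$.
\item\label{J3} Let $A$ be simple Euclidean of rank $r$, and let $\Omega$ be its open symmetric cone. Then $-\ln\det$, with domain $\Omega$, is of Legendre type and has positive definite Hessian. Its Bregman distance is
\[
(p,q)\mapsto\tr(p\circ q^{-1})-\ln\det p+\ln\det q-r.
\]
For $u\in\Omega$, the quadratic representation $P(u)$ is a symmetric linear automorphism of $\Omega$, with $(P(u)p)^{-1}=P(u)^{-1}p^{-1}$ and $\det(P(u)p)=(\det u)^2\det p$. For $x,y\in\Omega$ there is $u\in\Omega$ with $P(u)x^{-1}=y$.
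\end{enumerate}
\end{fact}

\begin{proof}
\ref{J1}: Such an algebra is semisimple; see \cite[Chapter~IV]{Sch}. \ref{J2} and \ref{J3}: See \cite[Chapters~II and~III]{FK}. One may take $u=P(x^{1/2})\big(P(x^{-1/2})y\big)^{1/2}$.
\end{proof}

\begin{lemma}\label{l:pde}
Assume \textbf{\upshape A1}, and suppose that $K_{\sigma,\tau}=K_{\tau,\sigma}$ on $U\times U$ for some nonzero $\sigma>\tau$. Then the open set $W:=\{x\in U\mid\nabla^2f(x)\succ0\}$ is nonempty, $f$ is $C^\infty$ on $W$, and
\begin{equation}\label{e:pde}
(\forall x\in W)(\forall h\in X)\quad f''''(x)[h,h,h,h]=\tfrac32\big\|f'''(x)[h,h,\cdot]\big\|_x^2.
\end{equation}
\end{lemma}

\begin{proof}
The $C^1$ map $\nabla f$ has open range, so $W\ne\varnothing$ by Sard's theorem. Let $a,b,\lambda$ be as in Proposition~\ref{p:red}, and fix $\bar x\in W$. We claim that
\begin{equation}\label{e:loc}
\Delta_\lambda(x,w)=0\quad\text{for all $(x,w)$ near $(\bar x,\bar x)$.}
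\end{equation}
If $\sigma\tau<0$, this is Proposition~\ref{p:red}\ref{red1}.

Suppose that $\sigma\tau>0$, and let $K(z,y)$ be the common value of the two infima in \eqref{e:same}. The map $\Theta\colon(x,w)\mapsto(n,m)$ is $C^1$ near its fixed point $(\bar x,\bar x)$, where its Jacobian determinant is $(2\lambda-1)^J\ne0$. Choose a closed ball $B\subseteq W$ centred at $\bar x$ such that $\Theta$ is a diffeomorphism on a neighbourhood of $B\times B$. The function $D_f(\cdot,\bar x)$ is positive on the boundary of $B$. By continuity, and by convexity in the first variable, there are $\eta>0$ and an open ball $V\subseteq B$ centred at $\bar x$ such that
\[
D_f(z,y)<\eta\le D_f(p,y)\quad\text{for all $z,y\in V$ and $p\notin B$.}
\]
For $z,y\in V$ we have $K(z,y)\le bD_f(z,y)<b\eta$. So both infima in \eqref{e:same} are attained in $B$, and $K$ is Lipschitz on $V\times V$.

Let $K$ be differentiable at $(z,y)\in V\times V$, and let $x,w\in B$ be corresponding minimizers. With $x$ and $w$ frozen, both objectives majorize $K$ and touch it at $(z,y)$. Their gradients therefore agree there:
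\[
a(z^*-x^*)=b(z^*-w^*),\qquad b\nabla^2f(y)(y-x)=a\nabla^2f(y)(y-w).
\]
These equations say that $(z,y)=\Theta(x,w)$, and Proposition~\ref{p:red}\ref{red2} yields $\Delta_\lambda(x,w)=0$. By Rademacher's theorem such $(z,y)$ are dense in $V\times V$. Hence the pairs $(x,w)$ so obtained are dense near $(\bar x,\bar x)$, and \eqref{e:loc} follows by continuity.

Now differentiate \eqref{e:loc} in $x$. Since the $z$-gradient of \eqref{e:L2} vanishes at $n$, we get
\begin{equation}\label{e:boot}
\lambda\nabla^2f(x)(x-n)=(1-\lambda)(x^*-m^*).
\end{equation}
The derivative of $n$ with respect to $w$ at $(\bar x,\bar x)$ is $(1-\lambda)\Id$. So we can fix $J$ points $w$ close to $\bar x$ for which, when $x$ is near $\bar x$, the $J$ vectors $x-n$ are linearly independent and all the points $m,n$ lie in $W$. If $f$ is $C^r$ on $W$, where $r\ge2$, then $x^*$, $m^*$ and $n$ are $C^{r-1}$ functions of $x$. By \eqref{e:boot}, so is $\nabla^2f$ near $\bar x$. As $\bar x\in W$ was arbitrary, induction shows that $f$ is $C^\infty$ on $W$. Finally, \eqref{e:loc} and Corollary~\ref{c:exp}\ref{exp2} give \eqref{e:pde}.
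\end{proof}

\begin{theorem}\label{t:comm}
Under \textbf{\upshape A1}, the following are equivalent:
\begin{enumerate}
\item\label{c1} There exist nonzero $\sigma\ne\tau$ such that $E_\sigma E_\tau\iota_{\{x\}}=E_\tau E_\sigma\iota_{\{x\}}$ on $U$ for all $x\in U$.
\item\label{c2} $E_\sigma E_\tau\theta=E_\tau E_\sigma\theta$ for all nonzero $\sigma,\tau$ and all $\theta\colon X\to[-\infty,+\infty]$.
\item\label{c3} Up to an affine change of variables and the addition of an affine function,
\[
f(x_0,x_1,\dots,x_N)=\tfrac12\|x_0\|^2-\sum_{i=1}^N\rho_i\ln\det x_i,\qquad\dom f=X_0\times\Omega_1\times\dots\times\Omega_N.
\]
Here $X_0$ is a Euclidean space (possibly $\{0\}$), $N\ge0$, $\rho_i>0$, and $\Omega_i$ is the open symmetric cone of a simple Euclidean Jordan algebra.
\end{enumerate}
If \textbf{\upshape A2} holds as well, then these conditions are met only by quadratic kernels.
\end{theorem}

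\begin{proof}
\ref{c3}$\Rightarrow$\ref{c2}: Let $x,y\in U$. Define $T\colon U\to U$ factor by factor, by $p_0\mapsto x_0+y_0-p_0$ and $p_i\mapsto P(u_i)p_i^{-1}$, where $P(u_i)x_i^{-1}=y_i$. By Fact~\ref{f:Jordan}\ref{J3}, $T$ is an involution that exchanges $x$ and $y$ and satisfies $D_f(Tp,Tq)=D_f(q,p)$. Hence
\[
c_\tau(x,p)+c_\sigma(p,y)=c_\sigma(x,Tp)+c_\tau(Tp,y)\qquad(p\in U).
\]
Since $D_f=+\infty$ outside $U\times U$, it follows that $K_{\sigma,\tau}=K_{\tau,\sigma}$. Now apply \eqref{e:kernel}.

\ref{c2}$\Rightarrow$\ref{c1}: Clear.

\ref{c1}$\Rightarrow$\ref{c3}: Apply Lemma~\ref{l:pde}, and choose affine coordinates in which $0\in W$ and $\nabla^2f(0)=\Id$. Define a commutative product on $X$ by $\scal{u\circ v}{k}:=-\frac12f'''(0)[u,v,k]$. The operators $L(u)\colon v\mapsto u\circ v$ are symmetric. Write $h^2:=h\circ h$ and $h^3:=h\circ h^2$. At $0$, equation \eqref{e:pde} reads $f''''[h,h,h,h]=6\|h^2\|^2$, and polarization gives
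\[
f''''[h,h,k,l]=4\scal{h\circ k}{h\circ l}+2\scal{h^2}{k\circ l}.
\]
Differentiating \eqref{e:pde} with respect to $x$ in the direction $k$, we obtain at $0$
\begin{equation}\label{e:five}
f^{(5)}[h,h,h,h,k]=-6f''''[h,h,k,h^2]-6f'''[k,h^2,h^2]=-24\scal{k}{h\circ h^3}.
\end{equation}
In particular $f^{(5)}[h,h,h,h,h]=-24\scal{h}{h^2\circ h^2}$. Differentiating this in $h$ gives
\[
5f^{(5)}[h,h,h,h,k]=-24\scal{k}{h^2\circ h^2+4h\circ h^3}.
\]
Comparison with \eqref{e:five} shows that $h^2\circ h^2=h\circ h^3$. The derivative of this identity is
\begin{equation}\label{e:lin}
4L(h^2)L(h)=L(h^3)+L(h)L(h^2)+2L(h)^3.
\end{equation}
Subtracting the transposed equation, we see that $L(h)$ and $L(h^2)$ commute. Thus $(X,\circ)$ is a Jordan algebra.

Let $X_0:=\{h\mid L(h)=0\}$. All products lie in $X_0^\perp$, which is therefore a subalgebra. If $h^2=0$, then \eqref{e:lin} gives $L(h)^3=0$, and so $h\in X_0$. A nonzero nilpotent element has a nonzero power whose square vanishes, so $X_0^\perp$ contains no such element. By Fact~\ref{f:Jordan}, $X_0^\perp$ is an orthogonal sum of $N\ge0$ simple Euclidean Jordan algebras $X_i$, with units $e_i$, on which $\scal uv=\rho_i\tr(u\circ v)$. Set
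\[
g(x):=f(0)+\scal{\nabla f(0)}{x}+\tfrac12\|x_0\|^2+\sum_{i=1}^N\rho_i\big(\tr x_i-\ln\det(e_i+x_i)\big)
\]
if $e_i+x_i\in\Omega_i$ for all $i$, and $g(x):=+\infty$ otherwise. Then $f$ and $g$ have the same derivatives of order at most $3$ at $0$. The kernel $g$ has the form \ref{c3}. By the first part of the proof and Lemma~\ref{l:pde}, it satisfies \eqref{e:pde} throughout its open domain.

By polarization, \eqref{e:pde} expresses the fourth derivative as a smooth function of the positive definite second derivative and the third derivative. Along a ray from $0$, the derivatives of order at most $3$ of $f$ and of $g$ thus solve the same initial value problem. They agree until the ray first leaves $W\cap\dom g$. Suppose that it does so at a point $q$. If $q\in U$, then $g$ stays bounded on approaching $q$, so $q\in\dom g$ and $\nabla^2f(q)=\nabla^2g(q)\succ0$, which is absurd. Hence $q$ is a boundary point of $U$. Then $\|\nabla g\|=\|\nabla f\|\to+\infty$ on approaching $q$, so $q\notin\dom g$. We conclude that $U=\dom g$ and $f=g$ on $U$. Both functions belong to $\Gamma_0(X)$, so $f=g$.

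Finally, suppose that $N\ge1$ in \ref{c3}. On the factor $\Omega_1$, the Bregman distance from $e_1$ to $te_1$ is a positive multiple of $1/t+\ln t-1$. This is not convex in $t$, so \textbf{A2} fails.
\end{proof}

\begin{remark}\label{r:Hil}
Equation \eqref{e:pde} says that $f'''$ is parallel for the Levi-Civita connection of the metric $\nabla^2f$. The correspondence between such potentials and metrised Jordan algebras is due to Hildebrand \cite{Hil}; we derived the part we need for the reader's convenience. The sums $-\sum_i\rho_i\ln\det x_i$ are, up to normalization, the self-scaled barriers classified in \cite{HG}. The use of $T$ imitates Gelfand's classical proof that invariant integral operators on a symmetric space commute.
\end{remark}

\section{The Riemannian envelope and examples}\label{s:ex}

Assume \textbf{A1} and put $Q(x,v):=\scal{\nabla^2f(x)v}{v}$. Let $d(x,w)$ be the infimum of $\int_0^1\sqrt{Q(\xi,\xi')}\,ds$ over all $C^1$ paths $\xi$ in $U$ joining $x$ and $w$. The Moreau envelope of this Hessian metric is
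\[
M_t\theta(x):=\inf_{w\in U}\Big(\theta(w)+\frac{d(x,w)^2}{2t}\Big)\qquad(x\in U,\ t>0).
\]
The distance $d$ is seldom known in closed form, but the two orders of regularization enclose it.

\begin{theorem}\label{t:Riem}
Assume \textbf{\upshape A1} and let $x,w\in U$.
\begin{enumerate}
\item\label{R1} If \eqref{S} holds, then $d(x,w)^2\ge4\big(f(x)+f(w)-2f(\frac{x+w}2)\big)$.
\item\label{R2} If \textbf{\upshape A2} holds, then $d(x,w)^2\le4\big(f^*(x^*)+f^*(w^*)-2f^*(\frac{x^*+w^*}2)\big)$.
\end{enumerate}
Consequently, under \textbf{\upshape A2}, for every $\gamma>0$ and every $\theta\colon X\to[-\infty,+\infty]$,
\begin{equation}\label{e:sand}
E_{-\gamma}E_\gamma\theta\ \le\ M_{2\gamma}\theta\ \le\ E_\gamma E_{-\gamma}\theta\quad\text{on }U.
\end{equation}
\end{theorem}

\begin{proof}
\ref{R1}: Let $y\in U$ and $v\in X$. For small $\alpha>0$, formula \eqref{e:L2} and the proof of Theorem~\ref{t:main} give
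\[
0\le\Lambda_{1+\alpha}f(x,y,x+\alpha v)=D_f(x+\alpha v,x)+D_f\big(y+\alpha(y-x),y\big)+\alpha^2\scal{y^*-x^*}{v}.
\]
Dividing by $\alpha^2$ and letting $\alpha\downarrow0$, we get $2\scal{x^*-y^*}{v}\le Q(x,v)+Q(y,x-y)$. Since $v$ may be rescaled,
\begin{equation}\label{e:CS}
\scal{x^*-y^*}{v}^2\le Q(x,v)\,Q(y,x-y).
\end{equation}
Now fix $w$, and let $y:=(x+w)/2$, $h:=x-y$ and $\varphi(x):=f(x)+f(w)-2f(y)$. The function $t\mapsto Q(y+th,h)$ is convex, by \eqref{S} with $u=v=h$ and $k=0$. Hence
\[
\varphi(x)=\int_{-1}^1(1-|t|)\,Q(y+th,h)\,dt\ge Q(y,h).
\]
As $\nabla\varphi(x)=x^*-y^*$, \eqref{e:CS} yields $\scal{\nabla\varphi(x)}{v}^2\le\varphi(x)Q(x,v)$ for all $x\in U$ and $v\in X$. So, for $\varepsilon>0$, the derivative of $\sqrt{\varphi+\varepsilon}$ along a path $\xi$ is at most $\frac12\sqrt{Q(\xi,\xi')}$. Integrate from $w$, where $\varphi$ vanishes, and let $\varepsilon\downarrow0$.

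\ref{R2}: As in the proof of Theorem~\ref{t:crit}, $Q$ is convex on $U\times X$. Given $z\in U$, put
\[
p(s):=x+s(z-x),\qquad q(s):=z+s(w-z),\qquad\xi(s):=(1-s)p(s)+sq(s).
\]
Then $\frac12\xi'=(1-s)(z-x)+s(w-z)$. Convexity and Taylor's formula give
\[
\tfrac14d(x,w)^2\le\int_0^1Q(\xi,\tfrac12\xi')\,ds\le\int_0^1\big((1-s)Q(p,z-x)+sQ(q,w-z)\big)\,ds=D_f(z,x)+D_f(z,w).
\]
Choose $z=\nabla f^*((x^*+w^*)/2)$.

By the proof of Proposition~\ref{p:red}\ref{red1}, the right-hand sides in \ref{R1} and \ref{R2} are $4\gamma K_{-\gamma,\gamma}(w,x)$ and $4\gamma K_{\gamma,-\gamma}(w,x)$, and $K_{\gamma,-\gamma}=+\infty$ outside $U\times U$. Now \eqref{e:sand} follows from \eqref{e:kernel} and Theorem~\ref{t:crit}\ref{cr1}.
\end{proof}

\begin{remark}\label{r:Riem}
Both bounds are equalities for the energy. Item \ref{R1} was known for the Boltzmann--Shannon entropy (see \cite{EVW,Tan}) and for $-\ln\det$ on positive definite matrices \cite{Sra}. A different upper bound, $d(x,w)^2\le\scal{x^*-w^*}{x-w}$, holds for every Hessian metric \cite[Proposition~8]{Nie}.
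\end{remark}

\begin{example}[Boltzmann--Shannon entropy]\label{ex:BS}
Let $X=\RR$ and $f(x)=x\ln x-x$. On $U$, the operators $E_\gamma$ and $E_{-\gamma}$ turn the linear function with slope $s>0$ into the linear functions with slopes $(1-e^{-\gamma s})/\gamma$ and $\ln(1+\gamma s)/\gamma$. Starting from $\theta(x)=x$, we obtain the following slopes, rounded to three places:
\[
\begin{array}{c|ccc}
(\sigma,\tau)&(2,1)&(1,-1)&(-1,-2)\\\hline
E_\tau E_\sigma\theta&0.351&0.490&0.435\\
E_\sigma E_\tau\theta&0.359&0.500&0.438
\end{array}
\]
Here $d(x,w)=2|\sqrt x-\sqrt w|$. So Theorem~\ref{t:Riem}\ref{R2} is an equality, and $E_\gamma E_{-\gamma}=M_{2\gamma}$ on $U$.
\end{example}

\begin{example}[von Neumann entropy]
On Hermitian matrices, $f(A)=\tr(A\ln A-A)$ satisfies \textbf{A2} \cite{Lin}, and $f^*=\tr\exp$. Let $A$, $B$ and $C:=(1-\lambda)A+\lambda B$ be positive definite. The inequality $\Delta_\lambda(A,B)\ge0$ reads
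\[
\tr\exp\big(\lambda\ln A+(1-\lambda)\ln B\big)\le\tr\big(\lambda A+(1-\lambda)B\big)+\tr\big(C\ln C-(1-\lambda)A\ln A-\lambda B\ln B\big),
\]
and $\lambda>1$ is allowed. The distance $d$ is that of the Kubo--Mori metric on the positive definite cone. With $C=(A+B)/2$, Theorem~\ref{t:Riem} gives
\[
\tr\big(A\ln A+B\ln B-2C\ln C\big)\le\tfrac14d(A,B)^2\le\tr\Big(A+B-2\exp\frac{\ln A+\ln B}{2}\Big).
\]
\end{example}

\begin{example}[no preferred order]
For $f=\cosh$ on $\RR$, the function $2f''f''''-3(f''')^2=2-\sinh^2$ changes sign. By Corollary~\ref{c:exp}\ref{exp2} and Proposition~\ref{p:red}\ref{red1}, neither of $E_\sigma E_\tau$ and $E_\tau E_\sigma$ dominates the other when $\sigma>0>\tau$.
\end{example}

For nonseparable kernels, Theorem~\ref{t:main} places \eqref{R} between \eqref{S} and its diagonal case $u=v$. We have not obtained an exact differential characterization in that generality.

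\begin{thebibliography}{99}
\setlength{\itemsep}{-2pt}

\bibitem{BB01} H.H.\ Bauschke and J.M.\ Borwein, Joint and separate convexity of the Bregman distance, in \emph{Inherently Parallel Algorithms in Feasibility and Optimization and their Applications}, Elsevier, 2001, 23--36.

\bibitem{BC17} H.H.\ Bauschke and P.L.\ Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, second edition, Springer, 2017.

\bibitem{BCN06} H.H.\ Bauschke, P.L.\ Combettes, and D.\ Noll, Joint minimization with alternating Bregman proximity operators, \emph{Pacific Journal of Optimization}~2 (2006), 401--424.

\bibitem{BDL} H.H.\ Bauschke, M.N.\ Dao, and S.B.\ Lindstrom, Regularizing with Bregman--Moreau envelopes, \emph{SIAM Journal on Optimization}~28 (2018), 3208--3228.

\bibitem{BuDL} R.S.\ Burachik, M.N.\ Dao, and S.B.\ Lindstrom, Generalized Bregman envelopes and proximity operators, arXiv:2102.10730.

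\bibitem{EVW} H.\ Edelsbrunner, \v Z.\ Virk, and H.\ Wagner, Topological data analysis in information space, arXiv:1903.08510.

\bibitem{FK} J.\ Faraut and A.\ Kor\'anyi, \emph{Analysis on Symmetric Cones}, Oxford University Press, 1994.

\bibitem{Gar} L.\ G\aa rding, An inequality for hyperbolic polynomials, \emph{Journal of Mathematics and Mechanics}~8 (1959), 957--965.

\bibitem{HG} R.A.\ Hauser and O.\ G\"uler, Self-scaled barrier functions on symmetric cones and their classification, \emph{Foundations of Computational Mathematics}~2 (2002), 121--143.

\bibitem{HV} J.W.\ Helton and V.\ Vinnikov, Linear matrix inequality representation of sets, \emph{Communications on Pure and Applied Mathematics}~60 (2007), 654--674.

\bibitem{Hil} R.\ Hildebrand, Hessian potentials with parallel derivatives, \emph{Results in Mathematics}~65 (2014), 399--413.

\bibitem{KS} C.\ Kan and W.\ Song, The Moreau envelope function and proximal mapping in the sense of the Bregman distance, \emph{Nonlinear Analysis}~75 (2012), 1385--1399.

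\bibitem{LOC} E.\ Laude, P.\ Ochs, and D.\ Cremers, Bregman proximal mappings and Bregman--Moreau envelopes under relative prox-regularity, arXiv:1907.04306.

\bibitem{LPR} A.S.\ Lewis, P.A.\ Parrilo, and M.V.\ Ramana, The Lax conjecture is true, \emph{Proceedings of the American Mathematical Society}~133 (2005), 2495--2499.

\bibitem{Lin} G.\ Lindblad, Expectations and entropy inequalities for finite quantum systems, \emph{Communications in Mathematical Physics}~39 (1974), 111--119.

\bibitem{Nie} F.\ Nielsen, Approximation and bounding techniques for the Fisher--Rao distances between parametric statistical models, arXiv:2403.10089.

\bibitem{NN} F.\ Nielsen and R.\ Nock, On the centroids of symmetrized Bregman divergences, arXiv:0711.3242.

\bibitem{Nis} T.\ Nishiyama, Sum decomposition of divergence into three divergences, arXiv:1810.01720.

\bibitem{Ram} L.\ Ramshaw, Blossoms are polar forms, \emph{Computer Aided Geometric Design}~6 (1989), 323--358.

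\bibitem{Roc70} R.T.\ Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{Sch} R.D.\ Schafer, \emph{An Introduction to Nonassociative Algebras}, Academic Press, 1966.

\bibitem{Sra} S.\ Sra, Positive definite matrices and the S-divergence, \emph{Proceedings of the American Mathematical Society}~144 (2016), 2787--2797; longer version at arXiv:1110.1773.

\bibitem{Tan} I.J.\ Taneja, On symmetric and nonsymmetric divergence measures and their generalizations, \emph{Advances in Imaging and Electron Physics}~138 (2005), 177--250.

\bibitem{TW} A.\ Themelis and Z.\ Wang, On the natural domain of Bregman operators, arXiv:2506.00465.

\bibitem{WB} X.\ Wang and H.H.\ Bauschke, The Bregman proximal average, arXiv:2108.11440.

\end{thebibliography}
\end{document}
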